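# Unsatisfiable $k$-CNFs with exactly $2^k$ clauses and few occurrences per variable

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unsatisfiable $k$-CNF formula has at least $2^k$ clauses. We ask how many occurrences per variable must be allowed for this minimum to be attained, and show that the answer is $2^k/k^{1-o(1)}$. More precisely, $O(2^k\log k/k)$ occurrences suffice. This improves the bound $O(2^k/k^{0.26})$ of Savický and Sgall and is optimal up to a factor $O(\log k)$, which we do not remove. The proof combines coalescing random walks with a method for merging many decision trees into one partition of the cube. We also give an explicit formula with $2^k$ clauses and at most $2\binom{k}{\lfloor k/2\rfloor}$ occurrences per variable. Finally, if each variable may occur positively only once, we show for all $k\ge2$ that the minimum size is exactly $\lfloor e\,k!\rfloor$, and that it is attained if and only if at least $\lfloor e\,(k-1)!\rfloor$ negative occurrences are allowed.

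## 1 Introduction

In a *$(k,s)$-formula*, all clauses consist of exactly $k$ literals and no variable appears in more than $s$ clauses. In a *$(k,p,q)$-formula*, each variable has at most $p$ positive and at most $q$ negative occurrences. Let $f(k)$ be the largest $s$ for which all $(k,s)$-formulas are satisfiable. Extending work of Tovey [11], Kratochvíl, Savický and Tuza [7] showed that for $k\geq 3$ satisfiability becomes NP-complete at $s=f(k)+1$. Savický and Sgall [9] proved $f(k)=O(2^k/k^\alpha)$ with $\alpha=\log_34-1\approx0.26$. This was improved to $O(2^k\log k/k)$ by Hoory and Szeider [6] and to $O(2^k/k)$ by Gebauer [4]. Gebauer, Szabó and Tardos [5] then obtained $f(k)=(2/e+o(1))2^k/k$.

Zhang, Peitl and Szeider [12] studied the least numbers of clauses $\mu(k,s)$ and $\mu(k,p,q)$ of unsatisfiable formulas in these classes, and computed all values for $k=3$. As the occurrence bound grows, the values decrease and then stay constant. For instance, $\mu(3,s)$ is $16,11,8,8,\dots$ for $s=4,5,6,7,\dots$, and $\mu(3,1,q)$ is $22,19,16,16,\dots$ for $q=3,4,5,6,\dots$. We ask where these two sequences become constant for general $k$, and at which value.

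The final value of $\mu(k,s)$ is $2^k$, so the first question concerns the threshold
$$g(k):=\min\{\,s:\mu(k,s)=2^k\,\}.$$
The formulas of Savický and Sgall have exactly $2^k$ clauses and give $g(k)=O(2^k/k^{0.26})$. We know of no better bound. The later constructions [4, 5, 6] save occurrences by using variable-disjoint subformulas. This is impossible with $2^k$ clauses, because then any two clauses must share a variable (Lemma 1).

### Contribution

**Formulas with $2^k$ clauses.** Our main result is
$$2\left\lceil\frac{2^k-1}{k}\right\rceil\;\le\; g(k)\;=\;O\!\left(\frac{2^k\log k}{k}\right).$$
The lower bound is a simple count (Corollary 2), and the upper bound is Theorem 8. Thus the exponent $0.26$ can be raised to $1-o(1)$, and no further. In terms of the satisfiability threshold,
$$(e-o(1))f(k)\le g(k)=O(f(k)\log k).$$
So $\mu(k,s)$ is determined exactly once $s$ exceeds $f(k)$ by a suitable factor of order $\log k$. The same holds for $\mu(k,p,q)$, with $2\min(p,q)$ in place of $s$.

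**An explicit formula.** The proof of Theorem 8 uses a random choice and has a large constant. We complement it with a one-line construction showing $g(k)\le2\binom{k}{\lfloor k/2\rfloor}=O(2^k/\sqrt k)$ for every $k$ (Theorem 3). Table 1 lists the resulting bounds. For example, $\mu(5,20)=32$.

*Table 1: Bounds on $g(k)$ from Corollary 2 and Theorem 3.*

| $k$ | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|
| lower bound | 6 | 8 | 14 | 22 | 38 | 64 | 114 |
| upper bound | 6 | 12 | 20 | 40 | 70 | 140 | 252 |

**Smallest $(k,1,q)$-formulas.** For the second sequence we obtain an exact answer (Theorem 11). For all $k\ge2$,
$$\mu(k,1,q)\ge\lfloor e\,k!\rfloor,\qquad\text{with equality if and only if } q\ge\lfloor e\,(k-1)!\rfloor .$$
For $k=3$ this gives the computed values $16$ and $5$. Zhang, Peitl and Szeider conjectured that $\mu(k,1,q)$ is attained by a minimally unsatisfiable formula with one more clause than variables. Theorem 11 confirms this for $q\ge\lfloor e\,(k-1)!\rfloor$.

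**Structure of the paper.** Section 2 fixes notation. Section 3 contains the lower bound on $g(k)$ and the explicit formula. We prove the main upper bound in Section 4 and treat $(k,1,q)$-formulas in Section 5.

## 2 Preliminaries

We write $[k]=\{1,\dots,k\}$. Logarithms are to base 2.

**CNF formulas.** A *clause* is a finite set of literals on distinct variables, and a *formula* is a finite set of clauses. Its *size* is its number of clauses. In a *$k$-CNF formula* all clauses have exactly $k$ literals. Two clauses *clash* if one contains a literal whose negation lies in the other. Equivalently, no assignment falsifies both.

**Counting occurrences.** We write $\deg(\ell)$ for the number of clauses containing the literal $\ell$, so a variable $x$ has $\deg(x)+\deg(\bar x)$ occurrences. We put $\mu=\infty$ for a class with no unsatisfiable formula. A uniformly random assignment falsifies a $k$-clause with probability $2^{-k}$, so every unsatisfiable $k$-CNF formula has size at least $2^k$.

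**Minimal unsatisfiability.** An unsatisfiable formula is *minimally unsatisfiable* if all its proper subsets are satisfiable. The class $\mathrm{MU}(1)$ consists of the minimally unsatisfiable formulas with one more clause than variables.

**Decision trees.** A *decision tree* over a set $X$ of variables adaptively queries values of an assignment $\tau\in\{0,1\}^X$ and then gives an output. It *computes* $\varphi$ if the output is $\varphi(\tau)$ for every $\tau$. Its *depth* is the largest number of variables queried on any assignment.

## 3 Basic construction

In this section we record what a formula of size $2^k$ must look like, and give a first family of such formulas with few occurrences.

### 3.1 Preliminary bounds

The following facts are folklore.

**Lemma 1.** *For a $k$-CNF formula $F$ with $2^k$ clauses, the following are equivalent:*

1. *$F$ is unsatisfiable;*
2. *any two distinct clauses of $F$ clash;*
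3. *every assignment falsifies exactly one clause of $F$.*

*If they hold, then $\deg(x)=\deg(\bar x)$ for every variable $x$.*

*Proof.* The number of clauses falsified by a random assignment has mean $1$. Hence it is always at least $1$ if and only if it is always at most $1$, and then it always equals $1$. Conditioned on $x$ being false, its mean is $1+2^{-k}(\deg(x)-\deg(\bar x))$. This gives the last claim. ∎

**Corollary 2.** *For all $k\ge1$ we have $g(k)\ge2\lceil(2^k-1)/k\rceil$. Moreover, $\mu(k,p,q)=2^k$ if and only if $2\min(p,q)\ge g(k)$.*

*Proof.* In an unsatisfiable $k$-CNF formula of size $2^k$, a clause clashes with $2^k-1$ others. So one of its literals $\ell$ has $\deg(\bar\ell)\ge\lceil(2^k-1)/k\rceil$. Both claims now follow from $\deg(x)=\deg(\bar x)$. ∎

The class $\mathrm{MU}(1)$, which contains the formulas of [5], is of no use here. Each of its members with more than one clause splits into two nonempty parts that share a single variable [3]. If all clauses clash, this variable occurs in every clause.

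### 3.2 An explicit formula

For $a\in\{0,1\}^k$ and $t\in[k]$, put
$$c_t(a):=\sum_{j<t}a_j-\sum_{j>t}a_j .$$
The clause $C_a$ contains, for each $t\in[k]$, the variable $x_{t,\lfloor c_t(a)/2\rfloor}$, positively if $a_t=1$ and negatively if $a_t=0$. Let $B_k:=\{\,C_a: a\in\{0,1\}^k\,\}$. For example, after renaming variables and writing clauses as columns,
$$B_3=\begin{pmatrix}\bar x'&x'&\bar x&\bar x&x&x&\bar x&x\\ \bar y&\bar y&\bar y'&y'&y&y&y&\bar y\\ \bar z&\bar z&z&z&\bar z'&z'&\bar z&z\end{pmatrix}.$$
The proof below is a discrete form of the fact that two closed curves running once around a Möbius strip must meet.

**Theorem 3.** *For every $k\ge1$, the formula $B_k$ is unsatisfiable and has $2^k$ clauses, and each literal occurs in at most $\binom{k}{\lfloor k/2\rfloor}$ of them. Hence $g(k)\le2\binom{k}{\lfloor k/2\rfloor}$.*

*Proof.* For $0\le t\le k$, let $h_t(a):=\sum_{j\le t}a_j-\sum_{j>t}a_j$. Then
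$$h_k(a)=-h_0(a),\qquad c_t(a)=h_{t-1}(a)+a_t=h_t(a)-a_t .$$
In particular, the parity of $h_t(a)$ does not depend on $t$.

Let $a\ne b$ and $\Delta_t:=h_t(a)-h_t(b)$. We have $\Delta_k=-\Delta_0$ and $\Delta_t-\Delta_{t-1}=2(a_t-b_t)$. To show that $C_a$ and $C_b$ clash, we need an index $t$ with $\Delta_t\ne\Delta_{t-1}$ and $\lfloor c_t(a)/2\rfloor=\lfloor c_t(b)/2\rfloor$. We distinguish two cases.

1. *The $\Delta_t$ are odd.* The sequence changes sign, so $\{\Delta_{t-1},\Delta_t\}=\{-1,1\}$ for some $t$. Then $c_t(a)-c_t(b)=(\Delta_{t-1}+\Delta_t)/2=0$.

2. *The $\Delta_t$ are even.* The sequence has a zero term and, as $a\neq b$, a nonzero term. Its two end terms are both zero or both nonzero. Hence there are indices $t,u$ with $\Delta_{t-1}=0\ne\Delta_t$ and $\Delta_{u-1}\ne0=\Delta_u$. All numbers $h_j(a),h_j(b)$ have the same parity.
   - If they are even, then $\{c_t(a),c_t(b)\}=\{h,h+1\}$ for the even number $h=h_{t-1}(a)$, and $t$ is as required.
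   - If they are odd, then $\{c_u(a),c_u(b)\}=\{h-1,h\}$ for the odd number $h=h_u(a)$, and $u$ is as required.

So the clauses $C_a$ are distinct, and $B_k$ is unsatisfiable by Lemma 1.

For fixed $t$ and $a_t$, the quantity $c_t(a)+k-t=\sum_{j<t}a_j+\sum_{j>t}(1-a_j)$ equals $i$ for exactly $\binom{k-1}{i}$ vectors $a$. Each literal corresponds to two consecutive values of $i$. It therefore occurs $\binom{k-1}{i}+\binom{k-1}{i+1}=\binom{k}{i+1}$ times for some $i$. ∎

## 4 Compound construction

The leaves of a decision tree partition the assignments into subcubes, as Lemma 1 requires, but the root variable then occurs in every clause. We avoid this by using many trees for the same function and keeping only a part of each. We first show how to assemble the parts and then construct the trees.

### 4.1 Formulas from decision trees

In the next lemma the value of the function addresses a block of new variables, much as in the cheat sheets of Aaronson, Ben-David and Kothari [1]. Here the block decides which tree is used to certify that value.

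**Lemma 4.** *Let $R$ be a power of two, and let $T_0,\dots,T_{R-1}$ be decision trees of depth at most $D$ that all compute $\varphi:\{0,1\}^X\to V$. Suppose that, for independent and uniformly random $\tau$ and $r$,*

1. *each variable is queried by $T_r$ on $\tau$ with probability at most $\delta$, and*
2. *$\Pr[\varphi(\tau)=v]\le\delta$ for each $v\in V$.*

*Then for every $k\ge D+\log R$ there is an unsatisfiable $k$-CNF formula with $2^k$ clauses and at most $|X|+k|V|$ variables, each occurring at most $\delta2^k$ times.*

*Proof.* Take new variables $y_{v,j}$ for $v\in V$ and $j\in[k]$. Consider an assignment $(\tau,\sigma)$ to the old and the new variables. Let $v=\varphi(\tau)$, and let $r$ be the number with binary digits $\sigma(y_{v,1}),\dots,\sigma(y_{v,\log R})$. Let $S$ be the set of variables queried by $T_r$ on $\tau$. Define $C(\tau,\sigma)$ as the clause on the $k$ variables
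$$S\cup\{y_{v,1},\dots,y_{v,k-|S|}\}$$
that $(\tau,\sigma)$ falsifies. Let $F$ be the set of all these clauses.

Suppose that $(\tau',\sigma')$ also falsifies $C(\tau,\sigma)$. Then $T_r$ reaches the same leaf on $\tau'$ as on $\tau$, so $\varphi(\tau')=v$. As $k-|S|\ge\log R$, the assignment $(\tau',\sigma')$ selects the same number $r$. Therefore $C(\tau',\sigma')=C(\tau,\sigma)$.

Thus every assignment falsifies exactly one clause of $F$. It follows that $|F|=2^k$, and that for a uniformly random assignment, $C(\tau,\sigma)$ is a uniformly random clause of $F$. For such an assignment, $r$ is uniform and independent of $\tau$. So a variable of $X$ lies in this clause with probability at most $\delta$ by condition 1. A variable $y_{v,j}$ lies in it only if $\varphi(\tau)=v$, and condition 2 applies. ∎

### 4.2 Coalescing walks

We need trees with $\delta$ close to $1/D$. Benjamini, Schramm and Wilson [2] made every variable unlikely to be queried by following all walks that start in a random layer of a network, until they coalesce. We borrow this idea. Their algorithm on a cyclic butterfly network makes few queries on average, whereas Lemma 4 needs few queries on every assignment. We therefore use an acyclic network and let $\varphi$ be the endpoint of one designated walk, as in coupling from the past [8]. That walk can always be followed directly if coalescence is too slow.

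Fix $d\ge15$, and put $w=2^d$ and $V=\mathbb F_2^d$. Let $R$ be the power of two with
$$226\,dw\le R<452\,dw,$$
and let $L=2R$. Since $1808d\le2^d$, we have $2(L+1)\le w^2$.

The set $X$ consists of the variables $x_{t,v}$ for $0\le t<L$ and $v\in V$. Given *directions* $\xi=(\xi_0,\dots,\xi_{L-1})\in V^L$ and an assignment $\tau$, define $\pi_t:V\to V$ by
$$\pi_t(v):=v+\tau(x_{t,v})\,\xi_t .$$
For $0\le r\le t\le L$, put
$$U_{r,t}:=\pi_{t-1}\circ\dots\circ\pi_r(V),\qquad M_{r,t}:=|U_{r,t}|-1,$$
where $U_{r,r}=V$. The image of a composition is no larger than the image of any of its factors, so
$$M_{r,t}\le M_{r',t'}\qquad\text{whenever } r\le r'\le t'\le t. \tag{1}$$

**Lemma 5.** *Let $\xi$ and $\tau$ be independent and uniformly random, and let $0\le r<r+j\le L$. Then $Z:=\lceil jM_{r,r+j}/(16w)\rceil$ satisfies $\mathbb E[2^Z]\le3$.*

*Proof.* The maps $\pi_t$ are independent and identically distributed. For $u\ne v$, we have $\pi_t(u)=\pi_t(v)$ exactly if $\xi_t=u+v$ and $\tau(x_{t,u})\ne\tau(x_{t,v})$. This has probability $1/(2w)$. No point has more than two preimages, so each colliding pair reduces the size of the image by one. Hence
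$$\mathbb E[M_{r,t+1}\mid U_{r,t}]=M_{r,t}-\frac{M_{r,t}(M_{r,t}+1)}{4w}.$$
By Jensen's inequality, $\beta_i:=\mathbb E[M_{r,r+i}]$ satisfies $\beta_{i+1}\le\beta_i-\beta_i^2/(4w)$. The right-hand side is increasing in $\beta_i$ on $[0,2w]$. Using $\beta_0\le w$ and $(i+3)(i+5)\le(i+4)^2$, induction gives
$$\beta_i\le\frac{4w}{i+4}.$$

Let $\ell\ge1$ be an integer. The interval $[r,r+j]$ contains $\ell$ consecutive subintervals of length $\lfloor j/\ell\rfloor$. Their $M$-values are independent, and each has mean at most $4w\ell/j$. If $Z>\ell$, then by (1) all of them exceed $16w\ell/j$. Markov's inequality gives $\Pr[Z>\ell]\le4^{-\ell}$, and this bound is trivial for $\ell=0$. Therefore
$$\mathbb E[2^Z]=1+\sum_{\ell\ge0}2^\ell\Pr[Z>\ell]\le3.\qquad∎$$

For given directions, call $\tau$ *good* if for every $u\in\{0,\dots,L\}$,
$$\sum_{t=u}^{L}M_{u,t}\le R\qquad\text{and}\qquad\sum_{r=0}^{u}M_{r,u}\le R. \tag{2}$$
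The first sum will control the number of queries made by one tree. The second will control the queries that all trees together make in one layer.

**Lemma 6.** *There are directions $\xi$ for which a uniformly random $\tau$ is good with probability at least $1-1/w$.*

*Proof.* Choose $\xi$ at random as well. Fix $u$ and consider the first sum in (2). The terms with $t\le u+1$ contribute at most $2w$.

For each $i\ge0$ with $u+2^{i+1}\le L$, let $Z_i$ be the variable of Lemma 5 for the interval $[u+2^i,u+2^{i+1}]$. By (1), the terms with $2^{i+1}\le t-u<2^{i+2}$ contribute at most
$$2^{i+1}M_{u+2^i,\,u+2^{i+1}}\le32wZ_i .$$
The $Z_i$ depend on disjoint sets of maps, so they are independent. There are at most $\log L\le2d$ of them. By Lemma 5 and Markov's inequality,
$$\Pr\Big[\sum_iZ_i>7d\Big]\le3^{2d}\,2^{-7d}\le w^{-3}.$$
Outside this event, the first sum is at most $2w+224dw\le R$.

The second sum is bounded in the same way, using the intervals $[u-2^{i+1},u-2^i]$. There are $2(L+1)\le w^2$ sums in all, so (2) fails for some $u$ with probability at most $1/w$. Some choice of $\xi$ does at least as well as the average. ∎

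### 4.3 The improved bound

From now on, fix directions as in Lemma 6, and define
$$\varphi(\tau):=\pi_{L-1}\circ\dots\circ\pi_0(0).$$
For $0\le r<R$, the tree $T_r$ has two phases.

1. For $t=r,\dots,L-1$ in turn, query $x_{t,v}$ for all $v\in U_{r,t}$, which determines $U_{r,t+1}$. Abandon this phase if it is about to exceed $3R$ queries. If it is completed and $U_{r,L}$ has a single element, output that element.
2. Otherwise, compute $\pi_0(0),\ \pi_1(\pi_0(0)),\dots$ with at most $L$ further queries, and output $\varphi(\tau)$.

**Lemma 7.** *The trees $T_0,\dots,T_{R-1}$ satisfy the assumptions of Lemma 4 with $D=5R$ and $\delta=4/w$.*

*Proof.* We always have $\varphi(\tau)\in U_{r,L}$, so $T_r$ computes $\varphi$. Its depth is at most $3R+L=5R$.

Suppose that $\tau$ is good. The first phase then needs $\sum_{t=r}^{L-1}(M_{r,t}+1)\le R+L=3R$ queries, so it is completed. Moreover, $M_{r,L}=0$, since otherwise (1) would give $\sum_{t=r}^LM_{r,t}\ge L-r+1>R$. Hence the second phase is entered with probability at most $1/w$.

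For $z\in V$, define $\tau^z$ by $\tau^z(x_{t,v})=\tau(x_{t,v+z})$. Replacing $\tau$ by $\tau^z$ preserves the uniform distribution and translates every set $U_{r,t}$ by $z$. Therefore
$$\Pr[v\in U_{r,t}]=\frac{\mathbb E|U_{r,t}|}{w}\qquad\text{for all }v\in V. \tag{3}$$
So for random $r$ and $\tau$, the first phase queries $x_{t,v}$ with probability at most
$$\frac1{Rw}\;\mathbb E\sum_{r=0}^{\min(t,R-1)}|U_{r,t}| .$$
By the second inequality in (2), the sum is at most $2R$ for good $\tau$. It is at most $Rw$ for every $\tau$. Its mean is thus at most $3R$. Adding the two phases, each variable is queried with probability at most $3/w+1/w=4/w$.

Finally, $|U_{0,L}|=1$ for good $\tau$, so $\mathbb E|U_{0,L}|\le2$. By (3), $\Pr[\varphi(\tau)=v]\le\Pr[v\in U_{0,L}]\le2/w$. ∎

**Theorem 8.** *For all sufficiently large $k$, there is an unsatisfiable $k$-CNF formula with exactly $2^k$ clauses and $O(k^2/\log k)$ variables in which every variable occurs at most $22000\cdot2^k\log k/k$ times. Hence $g(k)=O(2^k\log k/k)$.*

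*Proof.* Let $d$ be the largest integer with $2712\,d\,2^d\le k$. For large $k$ we have $d\ge15$ and $d=\Theta(\log k)$. Since
$$D+\log R\le6R<2712\,dw\le k,$$
Lemmas 4 and 7 give an unsatisfiable $k$-CNF formula with $2^k$ clauses and at most $(4/w)2^k$ occurrences per variable. By maximality of $d$,
$$k<5424(d+1)w\le5424\,w\log k,$$
so $4/w<22000\log k/k$. The number of variables is at most $(L+k)w\le2kw=O(k^2/d)$. ∎

The formula has $k2^k$ literal occurrences in total. So its number of variables is, up to a constant factor, the least possible under this occurrence bound.

## 5 Smallest unsatisfiable $(k,1,q)$-formulas

By Corollary 2, the size $2^k$ is out of reach when $p<g(k)/2$, however large $q$ is. We now determine what replaces it in the extreme case $p=1$. Define $m_0=1$ and $m_k=km_{k-1}+1$, so that
$$m_k=\sum_{i=0}^k\frac{k!}{(k-i)!}=\lfloor e\,k!\rfloor\qquad(k\ge1).$$
The upper bound iterates the standard enforcer construction (see [12]). Scheder and Zumstein [10] already gave inductive formulas with one occurrence in one polarity and about $k!$ in the other. Our contribution is the matching lower bound.

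**Lemma 9.** *For every $k\ge1$, there is an unsatisfiable $(k,1,m_{k-1})$-formula $H_k$ with $m_k$ clauses and $m_k-1$ variables.*

*Proof.* Let $H_0$ consist of the empty clause. To obtain $H_k$, take $k$ variable-disjoint copies of $H_{k-1}$ and new variables $x_1,\dots,x_k$. Add $\bar x_i$ to every clause of the $i$th copy, and add the clause $\{x_1,\dots,x_k\}$. The $i$th copy forces $x_i$ to be false, so $H_k$ is unsatisfiable. The counts follow by induction. ∎

**Lemma 10.** *Let $k\geq1$, and let $F$ be an unsatisfiable $k$-CNF formula in which every variable occurs positively at most once. Then $|F|\ge m_k$. If $|F|=m_k$, then some variable occurs negatively at least $m_{k-1}$ times.*

*Proof.* Call $A\in F$ a *parent* of $C\in F$ if $x\in A$ and $\bar x\in C$ for some variable $x$. The *ancestors* of $C$ are its parents, their parents, and so on. Let $W(C)$ be the product, over all ancestors of $C$, of their numbers of positive literals. Note that $W(C)\ge1$.

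Let every clause that has a positive literal *pick* one of its positive literals, uniformly and independently. We activate clauses one at a time, for as long as possible. A clause becomes *active* once every variable that occurs in it negatively has been picked by an active clause. In particular, clauses without negative literals always become active.

Suppose that $C$ is active and $\bar x\in C$. The unique clause containing $x$ must then have picked $x$ and become active before $C$. This has two consequences. First, distinct negative literals of an active clause come from distinct parents. Second, $C$ can be active only if each of its ancestors is active and makes one prescribed pick. Hence $\Pr[C\text{ is active}]\le1/W(C)$, and
$$\mathbb E\sum_{C\text{ active}}W(C)\le|F|. \tag{4}$$

We show that the sum is at least $m_k$ for every outcome of the picks. Set to true exactly the variables picked by active clauses. This satisfies every inactive clause, and every active clause that has a positive literal. So some active clause $N$ consists of $k$ negative literals. It has $k$ distinct parents.

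Let $C_0,\dots,C_{k-1}$ be the first $k$ ancestors of $N$ in order of activation. The parents of $C_i$ are among $C_0,\dots,C_{i-1}$, so $C_i$ has at least $k-i$ positive literals. Let $I$ be the set of indices $i$ for which it has more than $k-i$. Then
$$W(N)\ge k!\prod_{i\in I}\Big(1+\frac1{k-i}\Big)\ge k!+\sum_{i\in I}\frac{k!}{(k-i)!}.$$
If $i\notin I$, then all of $C_0,\dots,C_{i-1}$ are parents of $C_i$, so $W(C_i)\ge k!/(k-i)!$. Altogether,
$$W(N)+\sum_{i\notin I}W(C_i)\ge m_k. \tag{5}$$
With (4), this gives $|F|\ge m_k$.

Now suppose that $|F|=m_k$. Then (4) is an equality, so every clause is active for some outcome. Also, for every outcome, the clauses counted in (5) are the only active ones. Thus $I=\emptyset$, and $N$ has no ancestors besides $C_0,\dots,C_{k-1}$. So $C_0$ is a parent of every other active clause.

It follows that $C_0$ is the only clause of $F$ without negative literals, and hence it is the same for all outcomes. Each of the other $m_k-1=km_{k-1}$ clauses of $F$ therefore contains the negation of one of the $k$ variables of $C_0$. One of these variables occurs negatively at least $m_{k-1}$ times. ∎

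**Theorem 11.** *Let $k\ge2$ and $q\ge1$. Then $\mu(k,1,q)\ge\lfloor e\,k!\rfloor$, with equality if and only if $q\ge\lfloor e\,(k-1)!\rfloor$. In the case of equality, the minimum is attained in $\mathrm{MU}(1)$.*

*Proof.* The first statement combines Lemmas 9 and 10. By Lemma 10, every proper subset of $H_k$ is satisfiable, so $H_k\in\mathrm{MU}(1)$. ∎

For example, $\mu(4,1,q)=65$ exactly for $q\ge16$, and $\mu(5,1,q)=326$ exactly for $q\ge65$.

## 6 Conclusion

We have shown that $\mu(k,s)$ reaches its final value $2^k$ at $s=2^k/k^{1-o(1)}$, and that for $k\ge2$, $\mu(k,1,q)$ reaches its final value $\lfloor e\,k!\rfloor$ at exactly $q=\lfloor e\,(k-1)!\rfloor$.

Our bounds on $g(k)$ differ by a factor of order $\log k$. This factor reflects the cost of following $w$ walks until they merge, which is also behind the gap between the bounds in [2]. We expect the upper bound to have the right order, but we cannot prove even that $g(k)/f(k)$ is unbounded. The first open value is $g(4)\in\{8,10,12\}$, which may be within reach of the search methods of [12]. Also open are the final value of $\mu(k,p,q)$ for general $k$ and $2\le p<g(k)/2$, and the $\mathrm{MU}(1)$ conjecture for $k\geq4$ and $q<\lfloor e\,(k-1)!\rfloor$.
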